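# The Topology of Post-Impact Velocity Sets for Simultaneous, Inelastic Impacts

Claude

*Autonomous unpublished manuscript*

## Abstract

When several rigid contacts collide at once, the outcome depends on the order in which they accumulate impulse. The model of Halm and Posa admits every order and predicts a set of post-impact velocities. We ask what shapes this set can have, assuming throughout a pointed cone of contact forces.

Without friction, the set is compact and path-connected, and it is contractible if there are at most three contacts. Four contacts can produce a hole. Our main result is that every non-empty, connected, finite simplicial complex is homotopy equivalent to the post-impact set of a frictionless system. This construction uses linearly dependent contact normals; with independent normals, we obtain every such homotopy type as a retract. We also give a frictionless five-contact system whose post-impact set is not semialgebraic, so that no finite algebraic impact law reproduces it, and a fourteen-contact one whose set has infinitely many holes. These systems are specified by their mass matrices and Jacobians. With Coulomb friction, the set stays connected if there are no impacts without collision, and two contacts can disconnect it otherwise.

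## 1 Introduction

A foot landing flat or a part dropping into a fixture closes several contacts almost at once. Rigid-body mechanics does not determine what follows. Resolving the contacts together (Moreau 1988; Anitescu and Potra 1997) and resolving them in sequence (Ivanov 1995) give different velocities, and the true order depends on details that a robot cannot measure.

Halm and Posa (2019, 2021), building on Posa et al. (2016), respond by predicting a set. They run Routh's (1891) impact process at all contacts with arbitrary relative rates, prove that it terminates, and approximate the resulting set by sampling. They note that it is often non-convex. In their examples, the samples fill in the space between the sequential and simultaneous predictions.

These examples raise a question: *what shapes can a post-impact set have?* If it is connected, any two outcomes are linked by intermediate ones. If it has a hole, a velocity surrounded by outcomes may itself be impossible. If it is semialgebraic, one may hope to replace sampling by a finite system of constraints.

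Earlier structural results concern special cases. The classical inelastic law depends continuously on its data when the contact normals make non-acute angles in the kinetic metric (Paoli 2005), and algebraic laws with friction can have several distinct solutions (Remy 2017). Elsewhere, universality theorems show that configuration spaces of linkages (Kapovich and Millson 2002) and execution spaces of concurrent programs (Ziemiański 2016) can have essentially arbitrary topology. They are the models for our main statement. Here, however, the configuration is fixed and the constraints are linear, and the only freedom is the relative timing of impulses. We know of no earlier study of the topology of post-impact sets.

Under the pointed cone assumption, this paper contributes the following:

- In Section 3, we show that frictionless post-impact sets are compact and path-connected (Theorem 1). We give conditions for contractibility (Theorem 2), and find that four is the least number of contacts that can produce a hole.
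- In Section 4, we realize every connected finite homotopy type without friction (Theorem 3). With linearly independent normals, we realize it as a retract (Theorem 4).
- In Section 5, we construct frictionless post-impact sets that are not semialgebraic (Theorem 5) and that have infinitely many holes (Theorem 6).
- In Section 6, we show that connectedness survives Coulomb friction if impacts without collision are excluded (Theorem 7), and that it can fail otherwise.

## 2 Background

### 2.1 Mathematical Foundations

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. A subset $Y\subseteq X$ is a *retract* of $X$ if some continuous map $X\to Y$ fixes $Y$ pointwise. A retract of a contractible space is contractible. The *nerve* of a finite family of sets is the simplicial complex of subfamilies that have a common point.

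**Proposition 1** (Nerve theorem; see Björner 1995). *A finite union of convex polytopes is homotopy equivalent to their nerve.*

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

**Proposition 2** (see Bochnak et al. 1998). *Affine images of semialgebraic sets are semialgebraic. Every semialgebraic set has finitely many connected components.*

**Proposition 3** (Kneser property; see Aubin and Cellina 1984, Chapter 2). *Let $D$ be a bounded, upper semi-continuous map on $\mathbb R^n$ with non-empty, compact, convex values. Then the endpoints $v(S)$ of the solutions of $\dot v\in D(v)$, $v(0)=v_0$, form a non-empty, compact, connected set.*

### 2.2 Set-Valued Impact Model

Fix a configuration with $m$ touching contacts, mass matrix $M\succ0$, normal and tangential Jacobians $J_{n,i}$ and $J_{t,i}$, and friction coefficients $\mu_i$. A velocity is *colliding* if $J_{n,i}v<0$ for some $i$. Halm and Posa (2021) evolve the pre-impact velocity $v^-$ by

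$$\dot v\in D(v)=M^{-1}\operatorname{co}\bigcup_{i:\,J_{n,i}v\le0}\Big(J_{n,i}^T-\mu_iJ_{t,i}^T\operatorname{Unit}(J_{t,i}v)\Big),\tag{1}$$

where $\operatorname{Unit}(r)=\{r/|r|\}$ for $r\ne0$ and $\operatorname{Unit}(0)$ is the closed unit disk. The impact ends at the first non-colliding velocity, which we call an *outcome*. The outcomes form the *post-impact set* $\mathcal O$.

Every system in this paper satisfies their pointedness assumption, in the following form.

**Assumption 1** (Pointed Cone). *Some linear functional is positive on $J_{n,i}^T+J_{t,i}^Tf$ for all $i$ and all $|f|\le\mu_i$.*

**Proposition 4** (Halm and Posa 2021). *Under Assumption 1, solutions of (1) exist until the impact ends. For each $v^-$, there is an $S$ such that no solution stays colliding on all of $[0,S]$.*

Until Section 6 we take $\mu_i=0$ and use the notation of Table 1. Assumption 1 then provides a vector $d$ with $d\cdot a_i\ge1$ for all $i$.

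*Table 1. Terms for frictionless impacts.*

| Term | Meaning |
|---|---|
| $x=M^{1/2}v$ | velocity in the kinetic metric |
| $a_i=M^{-1/2}J_{n,i}^T$ | contact normals, the columns of $A$ |
| $w_i=a_i\cdot x$ | normal velocity of contact $i$ |
| $G=A^TA$ | Delassus matrix |
| $K=\{x:A^Tx\ge0\}$ | non-colliding velocities |
| $P_K$ | nearest-point projection onto $K$ |

**Definition 1.** A *history* is a Lipschitz, non-decreasing curve $\Lambda:[0,S]\to\mathbb R^m$ with $\Lambda(0)=0$ such that, along $x(s)=x^-+A\Lambda(s)$, each $\Lambda_i$ is constant on every interval where $w_i>0$. The endpoints of histories form the set $\mathcal L$ of *reachable impulses*. The *reachable velocities* are $\mathcal R=x^-+A\mathcal L$.

Solutions of (1) are histories parameterized by $s=\|\Lambda\|_1$. Histories depend only on $G$ and $w^-=A^Tx^-$. Any $G\succ0$ and $w^-\in\mathbb R^m$ arise from a system with independent normals, by taking $A=G^{1/2}$. Placing two systems in orthogonal spaces gives the product of their sets of reachable impulses.

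## 3 Connectedness of the Post-Impact Set

### 3.1 Motivating Example

Consider a unit point mass in $\mathbb R^3$ that touches four frictionless planes, with

$$a_{1,2}=(-2,\pm1,0),\qquad a_{3,4}=(1,\pm6,1),\qquad x^-=(25,0,1).\tag{2}$$

Assumption 1 holds with $d=(-1,0,2)$. Loading contacts 1 and 2 at equal rates gives the outcome $(0,0,1)$. Resolving contacts 1, 2 and 4 in turn gives

$$(25,0,1)\to(5,10,1)\to(-3,6,1)\to(-2,0,2),$$

an outcome on the opposite edge of the cone $K$. We will see that intermediate outcomes join these two along both sides of the cone.

### 3.2 Properties

#### 3.2.1 Reachability

**Lemma 1** (Compactness (Appendix A.1)). *Along a history, $|x(s)-y|$ is non-increasing for every $y\in K$. The set $\mathcal L$ is compact, and $\mathcal O=\mathcal R\cap K$. If $x^-\notin K$, then $\mathcal O\subseteq\partial K$.*

An impulse can be shown to be reachable by a test at its endpoint alone. Such steps resemble the macro moves of Häggström and Hirscher (2015).

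**Lemma 2** (Implicit Step (Appendix A.2)). *If $\lambda\ge0$ and $\lambda_i\,a_i\cdot(x+A\lambda)\le0$ for all $i$, then the impulse $\lambda$ is reachable from $x$.*

The test is also necessary when the couplings between contacts are non-positive. This is a form of the least-element property of Z-matrices (Cottle et al. 2009), and of the abelian property of divisible sandpiles (Levine and Peres 2009).

**Lemma 3** (Persistence). *Suppose that $w_i(s)\le0$, and that $G_{ij}\le0$ for every $j\ne i$ that receives impulse after $s$. Then $w_i\le0$ from $s$ onward. If all off-diagonal entries of $G$ are non-positive, then*

$$\mathcal L=\{\Lambda\ge0:\ \Lambda_i(w^-+G\Lambda)_i\le0\text{ for all }i\}.$$

*Proof.* On any later interval where $w_i>0$, contact $i$ is idle and $w_i$ cannot increase. Thus $w_i$ never becomes positive. This gives one inclusion in the formula, and Lemma 2 gives the other. ∎

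#### 3.2.2 Connectedness and Holes

**Theorem 1** (Path-Connectedness). *For a frictionless system, $P_K$ retracts $\mathcal R$ onto $\mathcal O$. In particular, $\mathcal O$ is non-empty, compact and path-connected.*

*Proof.* The optimality conditions for the projection give $P_Kx=x+A\lambda$ with $\lambda\ge0$ and $\lambda_i\,a_i\cdot P_Kx=0$. By Lemma 2, $P_K$ maps $\mathcal R$ into $\mathcal R\cap K=\mathcal O$, which it fixes. The set $\mathcal R$ is compact, and histories join its points to $x^-$. ∎

**Theorem 2** (Contractibility (Appendix A.3)). *The post-impact set of a frictionless system is contractible in each of the following cases:*

1. *$G_{ij}\ge0$ for all $i,j$;*
2. *the normals are independent, and some $c>0$ satisfies $G_{ii}c_i+\sum_{j\ne i}\min(G_{ij},0)\,c_j\ge0$ for all $i$;*
3. *$m\le3$.*

The bound in the last case is sharp.

**Proposition 5** (Four-Contact Hole). *The post-impact set of (2) is not simply connected.*

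*Proof.* Outcomes lie in $\partial K$ and have $x_3\ge1$, so none lies on the line $\mathbb Rd$. Hence $f(x)=(2x_1+x_3,\,x_2)$ does not vanish on $\mathcal O$. By Theorem 1, a path in $\mathcal O$ joins $(0,0,1)$ to $(-2,0,2)$. Along it, the argument of $f$ changes by an odd multiple of $\pi$. The system is symmetric under $x_2\mapsto-x_2$, so we may return along the mirror image of the path. The image of this loop under $f$ has odd winding number about the origin. ∎

## 4 Post-Impact Sets of Prescribed Homotopy Type

### 4.1 Model Construction

We combine two mechanisms. The first is a chain of groups of contacts, in which a group can begin to collide only when the preceding group has nearly finished. A linear image of its reachable impulses follows a prescribed walk.

**Lemma 4** (Chain (Appendix B.1)). *Let $f_1,\dots,f_m\in\mathbb R^k$, and partition the indices into non-empty groups $I_1,\dots,I_r$. Put*

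$$Q_l=\sum_{j\in I_1\cup\dots\cup I_{l-1}}f_j+\sum_{j\in I_l}[0,1]f_j.$$

*For every $\eta>0$, there are a frictionless system with $m$ independent normals and a linear map $\pi$ such that $\pi(\mathcal L)=C_1\cup\dots\cup C_r$. Each $C_l$ is a convex polytope that contains $Q_l$ and lies within distance $\eta$ of it, and $C_1=Q_1$.*

Left alone, the chain runs to its end. The second mechanism stops it at an arbitrary stage, by means of a fast collision that lifts off all of its contacts. Further contacts then erase selected components of the velocity, so that different stages can lead to the same outcome.

**Lemma 5** (Interruption and Erasure (Appendix B.2)). *Consider a frictionless system with $m$ independent normals and reachable impulses $\mathcal L$. Let $\Pi$ be a linear map on $\mathbb R^m$ whose kernel has dimension $r$ and is orthogonal to $\mathbf 1$. Then some frictionless system with $m+1$ degrees of freedom and $m+r+1$ contacts has a post-impact set affinely isomorphic to $\Pi(\mathcal L)$. If $r=0$, its normals are independent.*

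Up to homotopy, the condition on the kernel can be dropped.

**Corollary 1** (Linear Images). *For a frictionless system with independent normals and any linear map $\pi$, the set $\pi(\mathcal L)$ is homotopy equivalent to a frictionless post-impact set. If $\mathcal L$ is a finite union of polytopes, so is that set.*

*Proof.* Let $L=\max_{\Lambda\in\mathcal L}\mathbf 1\cdot\Lambda$. Add an orthogonal contact whose reachable impulses are $t\in[0,L]$, and apply Lemma 5 to

$$\Pi(\Lambda,t)=(\pi\Lambda,\ \mathbf 1\cdot\Lambda+t).$$

Over each point of $\pi(\mathcal L)$, the last coordinate ranges over a union of intervals that all contain $L$. Moving this coordinate linearly to $L$ deforms the image onto $\pi(\mathcal L)\times\{L\}$. ∎

### 4.2 Properties

**Theorem 3** (Universality). *A finite simplicial complex $X$ is homotopy equivalent to the post-impact set of a frictionless system satisfying Assumption 1 if and only if $X$ is non-empty and connected. The post-impact set can be chosen to be a finite union of polytopes.*

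*Proof.* Necessity is Theorem 1. A point is realized by a single contact, so let $X$ be connected with $k\ge2$ vertices. Radial projection identifies $X$ with

$$P=\{y\in[0,1]^k:\ \max_jy_j=1,\ \ \operatorname{supp}y\text{ is a simplex of }X\}.$$

This is a connected union of faces of the unit cube, each of positive dimension.

Starting at a vertex of $P$, walk along edges to a corner of one of these faces, and cross the face to its opposite corner. Repeat until every face has been crossed. After translating the starting vertex to the origin, the edges and faces traversed form a sequence $Q_1,\dots,Q_r$ as in Lemma 4, with union $P$.

Apply that lemma with $\eta<1/2$. If some of the $Q_l$ have a common point, so do the corresponding $C_l$. If they have none, two of them lie in opposite facets of the cube, and the corresponding $C_l$ are disjoint. The two families thus have the same nerve, and $\pi(\mathcal L)$ is homotopy equivalent to $X$ by Proposition 1. The set $\mathcal L$ built in Appendix B.1 is a finite union of polytopes, so Corollary 1 finishes the proof. ∎

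In particular, every finitely presented group is the fundamental group of a post-impact set.

The erasing contacts make the normals dependent. With independent normals, the final velocity determines the total impulse at every contact, so nothing can be erased. Differences in impulse can instead be offset by an earlier phase in which the contacts load against one another.

**Theorem 4** (Independent Normals (Appendix B.3)). *For every non-empty, connected, finite simplicial complex $X$, there is a frictionless system with linearly independent normals whose post-impact set has a retract homotopy equivalent to $X$.*

The homology groups of $X$ are then direct summands of those of $\mathcal O$.

## 5 Post-Impact Sets with No Finite Description

### 5.1 Model Construction

Consider four contacts with

$$G=\begin{bmatrix}4&-2&-2&1\\-2&4&1&-2\\-2&1&4&-2\\1&-2&-2&4\end{bmatrix},\qquad w^-=\begin{bmatrix}-21\\0\\6\\0\end{bmatrix}.\tag{3}$$

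The eigenvalues of $G$ are $1,3,3,9$. We describe the state by

$$\xi=(p_1,p_2,q_1,q_2)=(8,4,2,1)-\Lambda,$$

so that $w=-G\xi$. Put $g_i=4q_i-p_i$, and define

$$\xi_0=(8,4,2,1),\qquad \xi_1=(2,4,\tfrac12,1),\qquad \xi_{k+2}=\tfrac14\xi_k.$$

These states arise by resolving the contact pairs $\{1,3\}$ and $\{2,4\}$ alternately and completely. Any overlap between the two pairs prevents a return to the plane $g=0$ before the system stops.

**Lemma 6** (Discrete Returns (Appendix C.1)). *Every reachable state of (3) has $g_1,g_2\ge0$. The reachable states with $g_1=g_2=0$ are exactly $\xi_0,\xi_1,\xi_2,\dots$ and $0$.*

### 5.2 Properties

**Theorem 5** (No Semialgebraic Description). *There is a frictionless system with five independent normals whose post-impact set meets an affine plane in a countably infinite set. This post-impact set is not semialgebraic.*

*Proof.* Apply Lemma 5 to (3) with $\Pi$ the identity, and use Lemma 6. A countably infinite set has infinitely many components, so Proposition 2 applies. ∎

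**Corollary 2** (Finite Laws Are Incomplete). *For this system, no impact law given by finitely many polynomial equations and inequalities, in the velocity and finitely many auxiliary variables, has solution set $\mathcal O$. For every step size and every finite iteration limit, the integrator of Halm and Posa (2021, Algorithm 1) can reach only a proper subset of $\mathcal O$.*

*Proof.* The first claim follows from Proposition 2. Without friction, each step of the integrator satisfies the hypothesis of Lemma 2, so its non-colliding outputs lie in $\mathcal O$. The outputs of a bounded number of complementarity steps form a semialgebraic set. ∎

The corollary concerns exact descriptions and does not rule out approximation to a given tolerance.

By Lemma 6, a planar image of the reachable set of (3) touches a line in a geometric sequence of points. A short chain can lay a straight edge against these points from the other side, closing each gap into a hole.

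**Theorem 6** (Infinitely Many Holes (Appendix C.2)). *There is a frictionless system satisfying Assumption 1, with nine degrees of freedom and fourteen contacts, for which $H_1(\mathcal O;\mathbb Z)$ has infinite rank.*

## 6 Coulomb Friction

With friction, an impact can start from a non-colliding velocity, as in Painlevé's paradox (Stewart 2000). Following Halm and Posa (2019), let $\tilde D(v)=D(v)$ for colliding $v$, and let $\tilde D(v)=\operatorname{co}(\{0\}\cup D(v))$ otherwise. Here $D(v)$ is empty when all contacts separate. We say that there is *no impact without collision* if every solution of $\dot v\in\tilde D(v)$ that starts at a non-colliding velocity is constant.

**Theorem 7** (Connectedness under Friction (Appendix D)). *Under Assumption 1, if there is no impact without collision, then $\mathcal O$ is compact and connected. This hypothesis holds whenever*

$$\max_{i,j}\ \mu_j\,|J_{t,j}M^{-1}J_{n,i}^T|\ <\ \min\{\lambda^TG\lambda:\ \lambda\ge0,\ \|\lambda\|_1=1\}.\tag{4}$$

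Assumption 1 alone does not suffice.

**Proposition 6** (Two-Contact Gap). *There is a two-contact frictional system satisfying Assumption 1 whose post-impact set is disconnected.*

*Proof.* Let $M=I_3$ and $v^-=(-2,-7,9)$. Contact 1 is frictionless, with normal $(1,0,0)$. Contact 2 has normal $(1,1,1)$, one non-zero tangential row $(0,0,1)$, and $\mu_2=4$. The first coordinate witnesses Assumption 1.

The slip speed $|v_3|$ never increases. While $v_3>0$, the normal impulses satisfy

$$w_1=-2+\Lambda_1+\Lambda_2,\qquad w_2=\Lambda_1-\Lambda_2,\qquad v_3=9-3\Lambda_2.$$

An outcome with $v_3>0$ thus has $\Lambda_2\le\Lambda_1\le2$, and so $v_3\ge3$. Every other outcome has $v_3=0$.

Both kinds occur. Loading only contact 1 gives $(0,-7,9)$. Loading only contact 2 keeps the velocity colliding until $v_3=0$, after which any continuation gives an outcome of the second kind. ∎

## 7 Conclusion

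Under a pointed cone, any two outcomes of a frictionless simultaneous impact are joined by a path of outcomes. Connectedness is the only restriction on the finite homotopy types that occur, and the set need not have finite type at all. Methods that represent post-impact uncertainty exactly must therefore restrict the contact geometry.

Several questions remain. Our general constructions use abstract Jacobians with widely separated scales, and we have not realized them with assemblies of three-dimensional bodies. With independent normals we obtain only a retract, and we do not know whether a homotopy equivalence is always possible. Finally, the examples of Section 5 use exactly chosen data, and we have not shown that their infinite structure survives perturbation.

## Appendix A: Connectedness Proofs

### A.1 Proof of Lemma 1

For $y\in K$, almost everywhere,

$$\frac{d}{ds}\tfrac12|x-y|^2=\sum_i\dot\Lambda_i\,(w_i-a_i\cdot y)\le0.$$

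A history that reaches $K$ therefore stays at its first point there. This proves both claims about $\mathcal O$.

Taking $y=0$ gives $|x|\le|x^-|$, so

$$\|\Lambda\|_1\le d\cdot(x-x^-)\le2|d||x^-|.$$

Parameterize histories by $\|\Lambda\|_1$, and extend them by constants to a common interval. They are then uniformly Lipschitz. A uniform limit of histories is a history, because a strict inequality $w_i>0$ on a compact interval persists under uniform approximation. The Arzelà–Ascoli theorem shows that $\mathcal L$ is compact. ∎

### A.2 Proof of Lemma 2

By compactness, choose a reachable impulse $\lambda'\le\lambda$ that maximizes $\|\lambda'\|_1$, and let $\rho=\lambda-\lambda'$. If $\rho\ne0$, then $A\rho\ne0$ by Assumption 1. Since $\rho_i>0$ implies $\lambda_i>0$,

$$\sum_i\rho_i\,a_i\cdot(x+A\lambda')=\sum_i\rho_i\,a_i\cdot(x+A\lambda)-|A\rho|^2<0.$$

Some contact with $\rho_i>0$ is thus colliding at $x+A\lambda'$ and can receive more impulse. This contradicts maximality. ∎

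### A.3 Proof of Theorem 2

*Case 1.* If $\Lambda(s)$ is a history and $0\le t\le1$, then $tG\Lambda\le G\Lambda$, so $t\Lambda(s)$ is a history. Thus $\mathcal R$ is star-shaped, and its retract $\mathcal O$ is contractible.

*Case 2.* For a history $\Lambda(s)$ and $t\ge0$, put $\Lambda^t=\Lambda-\min(\Lambda,tc)$. Wherever $\Lambda^t_i$ increases, we have $w_i\le0$ and $\Lambda_i\ge tc_i$. Hence

$$(w^-+G\Lambda^t)_i\le w_i-t\Big(G_{ii}c_i+\sum_{j\ne i}\min(G_{ij},0)c_j\Big)\le0.$$

So $\Lambda^t$ is a history, and increasing $t$ contracts $\mathcal L$ to $0$. Independence makes $\mathcal R$ homeomorphic to $\mathcal L$, and Theorem 1 applies.

*Case 3.* We may assume $x^-\notin K$. Suppose first that the normals span a space $E$ of dimension at most two. Then $\mathcal O$ is a compact, connected subset of $\partial K\cap(x^-+E)$, which is a point or a topological line. So $\mathcal O$ is a point or an arc.

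Now let there be three independent normals. If at most one of $G_{12},G_{13},G_{23}$ is negative, Case 2 applies with $c_i=G_{ii}^{-1/2}$. Otherwise we may assume $G_{13},G_{23}<0$. By Lemma 3, every outcome has $\Lambda_3w_3=0$. Two outcomes $x,x'$ with the same $(w_1,w_2)$ then satisfy

$$|x-x'|^2=(\Lambda_3-\Lambda_3')(w_3-w_3')\le0,$$

so $(w_1,w_2)$ is injective on $\mathcal O$.

At most one outcome has $\Lambda_1=\Lambda_2=0$. For any other, one of $w_1,w_2$ is non-positive when $\Lambda_1+\Lambda_2$ first reaches its final value, and later impulse at contact 3 only lowers it. Such outcomes have $\min(w_1,w_2)=0$. By connectedness, either $\mathcal O$ is a point or all outcomes satisfy this equation. In the latter case $\mathcal O$ embeds in the boundary of a quadrant, and is again a point or an arc. ∎

## Appendix B: Universality Proofs

### B.1 Proof of Lemma 4

Let $0<\delta<1$ and $\theta>0$. For $j\in I_l$, write $\Lambda_j=\theta^lt_j$, and let $S_l=\sum_{j\in I_l}t_j$. With $I_0=I_{r+1}=\emptyset$, define the system by

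$$w_j=\theta^l(t_j-h_l),\qquad h_l=1-\frac{|I_{l-1}|-S_{l-1}}{\delta}+\frac{\theta^2}{\delta}S_{l+1}\qquad(j\in I_l).$$

Its Delassus matrix has unit diagonal, entries $-\theta/\delta$ between consecutive groups, and zeros elsewhere. It is positive definite for small $\theta$. Put $\pi\Lambda=\sum_jt_jf_j$.

By Lemma 3, a vector $t\ge0$ is reachable exactly when $t_j\le h_l$ for all $l$ and all $j\in I_l$ with $t_j>0$. Every group after the first is initially separating. If one group receives no impulse, nothing disturbs the later groups, and they receive none either. The groups with non-zero impulse thus form an initial segment, and each has $h_l>0$. It follows that $\mathcal L$, in the coordinates $t$, is the union of the polytopes

$$\mathcal P_l(\theta)=\{t:\ 0\le t_j\le h_{l'}\text{ for }j\in I_{l'},\ l'\le l;\ \ t_j=0\text{ otherwise}\}.$$

Let $C_l$ be the image of $\mathcal P_l(\theta)$. Then $C_1=Q_1$. As $\theta\downarrow0$, the compact sets $\mathcal P_l(\theta)$ decrease to $\mathcal P_l(0)$, and so converge to it in Hausdorff distance.

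The set $\mathcal P_l(0)$ contains all points with entries $1$ before group $l$, entries in $[0,1]$ in group $l$, and zeros afterwards. Hence $Q_l\subseteq C_l$.

On $\mathcal P_l(0)$, induction over the groups gives $t_j\le1$. The inequalities $h_{l'+1}\ge0$ then give $0\le|I_{l'}|-S_{l'}\le\delta$ for $l'<l$. The image of $\mathcal P_l(0)$ is therefore within $r\delta\max_j|f_j|$ of $Q_l$. Choose $\delta$ small, and then $\theta$. ∎

### B.2 Proof of Lemma 5

**Construction.** We may take the original velocity space to be $E=\operatorname{span}(a_i)$. Let $n\in E$ be the unit vector whose inner products with all the $a_i$ are equal and positive. Put

$$\gamma=a_i\cdot n/\sqrt2,\qquad \alpha=\max_i|a_i|,\qquad N=A\ker\Pi.$$

Then $N\perp n$. Adjoin a unit vector $e\perp E$, and let $W=N\oplus\mathbb R(n+e)$. Note that $W\cap E=N$.

Choose $\varepsilon>0$ with $16r\varepsilon\alpha\le\gamma$, so that $r\varepsilon\le1/16$. Choose a basis $z_0,\dots,z_r$ of $W$ made of unit vectors, with $z_1,\dots,z_r$ orthonormal and $z_0\cdot z_j=-1/(2r)$ for $j\ge1$. This is possible because the prescribed Gram matrix is positive definite. If $r=0$, all terms and statements with $j\ge1$ are omitted.

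Apply an orthogonal map of $W$ so that $u=z_0+\varepsilon\sum_{j\ge1}z_j$ is a positive multiple of $n+e$. Then $a_i\cdot u=\gamma|u|\ge\frac{15}{16}\gamma$, and so

$$a_i\cdot z_0\ge\tfrac78\gamma.\tag{5}$$

The new system has the normals $a_i$ and $z_j$. The vector $n-e$ is orthogonal to $W$ and positive on every $a_i$. Adding a large multiple of it to a vector that is positive on every $z_j$ verifies Assumption 1.

The new initial velocity is $x^--T'e$, where $T'$ is chosen so that $T'e$ projects orthogonally to $Tu$ in $W$. We take $T$ large, depending only on the data above.

Let $\Lambda$ and $\zeta$ be the impulses at the old and new contacts. Put $\chi=x^-+A\Lambda$, $\hat\zeta_0=\zeta_0-T$, and $\hat\zeta_j=\zeta_j-\varepsilon T$ for $j\ge1$. The normal velocities of the old contacts are

$$w_i=a_i\cdot\chi+\sum_{j\ge0}\zeta_j\,a_i\cdot z_j,$$

and those of the new contacts are

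$$\omega_0=z_0\cdot\chi+\hat\zeta_0-\frac1{2r}\sum_{j\ge1}\hat\zeta_j,\qquad \omega_j=z_j\cdot\chi+\hat\zeta_j-\frac1{2r}\hat\zeta_0\quad(j\ge1).\tag{6}$$

**The old contacts follow an original history.** Consider the initial part of a history on which $|\chi|\le B=|x^-|+1$. Let $\nu=\max(0,\hat\zeta_0,\dots,\hat\zeta_r)$, which is non-decreasing. By (6), each $\hat\zeta_j$ increases only while it is at most $B+\nu/2$. Hence $\nu\le2B$, and $\zeta_j\le2\varepsilon T$ for $j\ge1$.

Also by (6), an impulse $\zeta_j$ with $j\ge1$ can increase only when

$$\zeta_0\ge T-2r(\varepsilon T+B)\ge T/2.$$

Thus $\zeta_j\le4\varepsilon\zeta_0$ throughout, and (5) gives

$$w_i\ge a_i\cdot\chi+\tfrac58\gamma\zeta_0.\tag{7}$$

So $\Lambda$ is a history of the original system. Then $|\chi|\le|x^-|<B$, and the initial part is the whole history.

**The outcome is orthogonal to $W$.** While $\zeta_0\le T/4$, the other $\zeta_j$ vanish and $\omega_0<0$. Every history that ends the impact therefore passes through $\zeta_0=T/4$. After that, the old contacts are strictly separating by (7).

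The new contacts have non-positive mutual couplings. By Lemma 3, the outcome has $\omega_0=0$, and it has $\omega_j=0$ whenever $\zeta_j>0$. At the outcome, let $\nu'=\min(0,\hat\zeta_0,\dots,\hat\zeta_r)$. The inequalities $\omega_j\ge0$ give $\nu'\ge-B+\nu'/2$. Hence $\zeta_j\ge\varepsilon T-2B>0$ for every $j\ge1$.

The outcome is therefore orthogonal to $W$, and equals

$$P_{W^\perp}(x^-+A\Lambda-T'e)\qquad\text{for some }\Lambda\in\mathcal L.$$

Every $\Lambda\in\mathcal L$ occurs: run its history, load $z_0$ alone until $\zeta_0=T/4$, and finish by Theorem 1. Finally, $\ker(P_{W^\perp}A)=\ker\Pi$, which gives the affine isomorphism. ∎

### B.3 Proof of Theorem 4

**Construction.** Take the system of Theorem 3, with normals $a_1,\dots,a_m$ and sets $\mathcal L,\mathcal R,\mathcal O$. Put

$$a_0=-\sum_{i\ge1}a_i,\qquad w_0^-=|a_0|(2|x^-|+1)+1,\qquad B=\max_{i\ge0}|w_i^-|.$$

Let $A$ now include the column $a_0$, so that $A\mathbf 1=0$, and give the elements of $\mathcal L$ a zeroth entry equal to $0$. Let $A^+$ be the pseudo-inverse of $A$. Choose

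$$L>\|A^+(x-x^-)\|_\infty+\|\Lambda\|_\infty\qquad\text{for all }x\in\mathcal R,\ \Lambda\in\mathcal L.$$

For small $\varepsilon>0$, define a system with impulses $(\Lambda_0,\dots,\Lambda_m,\tau_1,\tau_2)$ and normal velocities

$$\begin{aligned}
w_i'&=a_i\cdot A\Lambda+\varepsilon(\Lambda_i-2L)+B\tau_1+(w_i^--2B)\tau_2,\\
\omega_1&=\varepsilon^{-2}(2\tau_1-\tau_2-3)+B\sum_i(\Lambda_i-2L),\\
\omega_2&=\varepsilon^{-2}(\tau_2-\tau_1+1)+\sum_i(w_i^--2B)\Lambda_i.
\end{aligned}$$

Its Delassus matrix is symmetric. The $\tau$-block is positive definite, with Schur complement $A^TA+\varepsilon I-O(\varepsilon^2)\succ0$. So the normals are independent. Let $\mathcal L'$ be the set of reachable impulses. By Lemma 5 with $\Pi$ the identity, it suffices to embed $\mathcal O$ in $\mathcal L'$ as a retract.

**The embedding.** Put $\sigma(x)=L\mathbf 1+A^+(x-x^-)$. For $x\in\mathcal O$, choose $\Lambda^x\in\mathcal L$ leading to $x$. Then $\Lambda^*=\sigma(x)-\Lambda^x$ satisfies

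$$A\Lambda^*=0,\qquad 0\le\Lambda^*\le\sigma(x)\le2L\mathbf 1.$$

By Lemma 2, we can first reach $(\Lambda^*,0,0)$, and from there $(\Lambda^*,2,1)$. We then replay the original history of $\Lambda^x$. This is allowed because $w_i'\le w_i^-+a_i\cdot A\Lambda$ along the way. Hence $(\sigma(x),2,1)\in\mathcal L'$.

**Histories stay near $\mathcal R$.** The constants implied below are independent of $\varepsilon$ and of the history. Suppose that, on an initial interval, each $\Lambda_i$ increases only when $a_i\cdot A\Lambda+\varepsilon\Lambda_i\le b$. Integration gives

$$|A\Lambda|^2+\varepsilon|\Lambda|^2\le2b\|\Lambda\|_1.\tag{8}$$

While $\tau_1,\tau_2\le3$, we may take $b=O(1)$, so $|\Lambda|=O(1/\varepsilon)$. Since both $\tau_i$ are non-decreasing, the formulas for $\omega_1$ and $\omega_2$ then give

$$2\tau_1\le\tau_2+3+O(\varepsilon),\qquad\text{and}\qquad \tau_2\le\tau_1-1+O(\varepsilon)\ \text{ whenever }\tau_2>0.$$

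Thus $\tau_1\le2+O(\varepsilon)$ and $\tau_2\le1+O(\varepsilon)$. Neither reaches $3$, so these bounds hold on the whole history.

While $\tau_2=0$, inequality (8) holds with $b=2L\varepsilon$, and gives $|A\Lambda|^2=O(\varepsilon)$. Once $\tau_2>0$,

$$B\tau_1+(w_i^--2B)\tau_2\ \ge\ w_i^-+(B-w_i^-)(1-\tau_2)-O(\varepsilon)\ \ge\ w_i^--O(\varepsilon).$$

Write $x=x^-+A\Lambda$. In this second phase, a contact $i\ge1$ receives impulse only when $a_i\cdot x\le O(\varepsilon)$. Contact $0$ is idle as long as $|x|\le|x^-|+1$.

Fix $0<\rho<1$. Suppose that, for arbitrarily small $\varepsilon$, some history brings $x$ to distance $\rho$ from $\mathcal R$. Stop each at the first such time, which lies in its second phase. Contact $0$ has been idle in that phase, so Assumption 1 for the original system bounds the impulse that $\Lambda$ gains there.

As in Appendix A.1, a subsequence of these phases converges to a history of the original system starting at $x^-$. It ends at distance $\rho$ from $\mathcal R$, which is impossible. For small $\varepsilon$, therefore, $x$ stays within $\rho$ of $\mathcal R$.

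**The retraction.** The compact polyhedron $\mathcal O$ is the image of a retraction $h$ defined on its $\rho$-neighborhood, for some $\rho\in(0,1)$. The map $P_K$ is 1-Lipschitz and sends $\mathcal R$ to $\mathcal O$. Thus, for small $\varepsilon$,

$$(\Lambda,\tau)\mapsto h\big(P_K(x^-+A\Lambda)\big)$$

is a continuous map $\mathcal L'\to\mathcal O$. It is a left inverse of $x\mapsto(\sigma(x),2,1)$. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 6

Write $i'=3-i$, $u_i=2p_i-p_{i'}$ and $y_i=2q_i-q_{i'}$. The coordinates of $\xi$ are non-increasing. By (3):

- $p_i$ can fall only while $2u_i\ge y_i$.
- $q_i$ can fall only while $2y_i\ge u_i$, or equivalently $2g_i\ge g_{i'}+u_i$.

Moreover, $u_i$ falls only through $p_i$, while $y_i$ and $g_i$ fall only through $q_i$.

**Signs.** Initially $u,y,g\ge0$. Suppose that the least value taken by the entries of $u$ and $y$ along a history is $-\nu<0$. The entry that first reaches $-\nu$ has just been falling, so the rules give $-2\nu\ge-\nu$, a contradiction. Thus $u,y\ge0$, and hence $p\ge0$. The same argument with $2g_i\ge g_{i'}$ gives $g\ge0$. The second rule now implies:

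$$\text{if }g_i\text{ falls to zero at time }s,\text{ then }g_{i'}(s)=u_i(s)=0.\tag{9}$$

**The listed states are reachable.** The step from $\xi_k$ to $\xi_{k+1}$ changes one pair $(p_i,q_i)$ and ends with $u_i=y_i=0$. Lemma 2 therefore applies. The limit $0$ is reachable by compactness.

**There are no others.** Consider a history that ends at a non-zero state with $g=0$. Then $p\ne0$ throughout. Suppose that $g_1$ and $g_2$ are both positive at some time. At the first later time when one vanishes, (9) shows that both vanish and that $u=0$. This forces $p=0$. Hence $g_1g_2=0$ along the whole history.

Suppose that the history is at $\xi_k$. By symmetry, assume $u_2=y_2=0<u_1$ there, and follow the history for as long as $u_1>0$. By (9), $g_1$ is zero on an initial interval and positive afterwards.

- On the initial interval, the second rule fixes $q_1$, and hence $p_1=4q_1$. The inequalities $u_2,y_2\ge0$ then fix $p_2$ and $q_2$.
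- Afterwards, $g_2=0<g_1$. The second rule fixes $q_2$, and hence $p_2$.

So the only state with $g=0$ visited before $u_1$ vanishes is $\xi_k$. If $u_1$ falls to zero, the first rule gives $y_1=0$, and the state is $\xi_{k+1}$. Since $\xi_k\to0$, induction shows that the history ends at some $\xi_k$. ∎

### C.2 Proof of Theorem 6

Apply Lemma 4 with $\eta=1/10$ and three singleton groups,

$$f_1=(2,1),\qquad f_2=(0,-2),\qquad f_3=(-4,0).$$

Over $[-2,2]$, the upper boundary of $C_3$ is the graph of a concave, piecewise linear function with values in $[-1,-1+\eta]$. Choose a point $c$ on this graph that is not a vertex and has $|c_1|\le\eta$. The slope $\sigma$ there satisfies $|\sigma|\le\eta$. The functional $\phi(y)=y_2-\sigma y_1$ then satisfies $\phi\le\phi(c)<0$ on $C_3$, and $\phi(f_1)>0$. Let $\ell=\ker\phi$.

Let $\Xi$ be the set of reachable states of (3), and let $\xi^*$ maximize $g_1+g_2$ on $\Xi$. The maximum $g^*$ is positive, since loading contact 1 alone raises $g_1$. Put $\beta=(g_1+g_2)/g^*$ and $\tau=p_1+p_2$. Define the linear map

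$$\Psi(\xi)=-\beta(\xi)\,c+\varepsilon\big(\tau(\xi)-\beta(\xi)\tau(\xi^*)\big)(1,\sigma).$$

Choose $\varepsilon>0$ so small that $\Sigma=\Psi(\Xi)$ lies in $\{|y_1|\le1\}$. On $\Sigma$ we have $0\le\phi\le-\phi(c)$, and $\Psi(\xi^*)=-c$. By Lemma 6, $\Sigma\cap\ell$ consists of $0$ and the points

$$b_k=\Psi(\xi_k)=12\varepsilon\,2^{-k}(1,\sigma).$$

Let $Y=\Sigma+(C_1\cup C_2\cup C_3)$. Up to translation, $Y$ is a linear image of the reachable impulses of a system with seven independent normals, namely the orthogonal sum of (3) and the chain. Its three parts have the following properties:

- $\Sigma+C_1$ is compact, lies in $\{\phi\ge0\}$, and meets $\ell$ only in $0$ and the points $b_k$.
- $\Sigma+C_2$ lies in $\{y_1\ge9/10\}$.
- $\Sigma+C_3$ lies in $\{\phi\le0\}$. It contains $C_3-c$, and hence a neighborhood of $0$ in $\ell$.

For large $k$, form a loop $\Gamma_k$ in $Y$ from a path in $\Sigma$ joining $b_k$ to $b_{k+1}$, followed by the segment back along $\ell$. The midpoint of this segment is not in the compact set $\Sigma+C_1$. Choose $o_k$ directly above the midpoint, so close that the vertical segment between them misses $\Sigma+C_1$. Then $o_k\notin Y$.

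The downward ray from $o_j$ misses $\Sigma$. It crosses the straight part of $\Gamma_k$ once if $j=k$, and misses it otherwise. The winding number of $\Gamma_k$ about $o_j$ is thus $\pm1$ for $j=k$ and $0$ for $j\ne k$. The loops $\Gamma_k$ are therefore linearly independent in $H_1(Y;\mathbb Z)$.

Corollary 1 gives a post-impact set homotopy equivalent to $Y$. In its proof, $\Pi$ has rank three on $\mathbb R^8$. Lemma 5 thus gives $9$ degrees of freedom and $8+5+1=14$ contacts. ∎

## Appendix D: Proof of Theorem 7

The map $\tilde D$ is bounded, has a closed graph, and has non-empty, compact, convex values. Its solutions obey (1) until the impact ends. If there is no impact without collision, they are constant afterwards. For $S$ as in Proposition 4, $\mathcal O$ is therefore the set of endpoints $v(S)$, and Proposition 3 applies.

Now let $c<b$ be the two sides of (4). Consider a solution of $\dot v\in\tilde D(v)$ that starts at a non-colliding velocity. Let $\Lambda$ be its normal impulse, and put $\ell=\|\Lambda\|_1$. Coulomb's law gives

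$$w_i\ge(G\Lambda)_i-c\,\ell.$$

Since $\dot\Lambda_iw_i\le0$, we obtain $\dot\Lambda^TG\Lambda\le c\,\ell\dot\ell$. Integration yields

$$b\,\ell^2\le\Lambda^TG\Lambda\le c\,\ell^2.$$

Hence $\ell=0$, and the solution is constant. ∎
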